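# A short proof of strong convergence of an algorithm for fixed points, mixed equilibrium problems and variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Witthayarat, Cho and Kumam on approximating a common solution of a mixed equilibrium problem, two variational inclusions and countably many fixed point problems in a real Hilbert space. We show that, for every $\varepsilon>0$, each sufficiently late step either multiplies the squared error by at most $1-\kappa\alpha_n$ or ends with squared error at most $\varepsilon$. Here $\kappa>0$ is a constant and the $\alpha_n$ are the viscosity coefficients. The proof needs no preliminary bound on the iterates, no limit of the $W$-mappings and no lemma on real sequences. Two parameter bounds in the original statement must be corrected, to $r<2\eta$ and $\gamma\rho<1+\nu\mu$. We prove the theorem with these bounds and show by examples that it fails with the printed ones.

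*Keywords:* Common fixed point; Mixed equilibrium problem; Variational inclusion; Averaged mapping; Viscosity approximation.

## 1. Introduction

In what follows, $H$ is a real Hilbert space. Given $\Theta:H\times H\to\mathbb R$, $\varphi:H\to\mathbb R$ and $F:H\to H$, the *mixed equilibrium problem* asks for a point $x\in H$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall y\in H. \tag{1.1}$$

Its solution set is written $EP$. Given $A:H\to H$ and $R:H\to2^H$, the *variational inclusion problem* asks for a point $x\in H$ with

$$0\in Ax+Rx. \tag{1.2}$$

Its solution set is written $I(A,R)$.

A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $0\le\rho<1$. For $\theta>0$, a mapping $E$ is *$\theta$-inverse strongly monotone* if $\langle Ex-Ey,x-y\rangle\ge\theta\|Ex-Ey\|^2$ for all $x,y$. A bounded linear operator $G$ is *strongly positive with coefficient $\mu>0$* if $\langle Gx,x\rangle\ge\mu\|x\|^2$ for all $x$.

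Extending a method of Yao, Cho and Liou [16], Witthayarat, Cho and Kumam [14] studied the algorithm

$$\begin{cases}\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1r\langle y-u_n,u_n-(x_n-rFx_n)\rangle\ge0,\quad\forall y\in H,\\ z_n=J_{R,s_2}(u_n-s_2Bu_n),\\ y_n=J_{R,s_1}(z_n-s_1Az_n),\\ x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+[(1-\beta_n)I-\alpha_n(I+\nu G)]W_ny_n.\end{cases} \tag{1.3}$$

Here $J_{R,s}=(I+sR)^{-1}$, and $W_n$ is the $W$-mapping of Shimoji and Takahashi [11], built from nonexpansive mappings $T_k$ and weights $\lambda_k$ by

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{1.4}$$

Their convergence proof has six steps. It bounds the iterates, obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [13], and makes two rounds of residual estimates. It then identifies weak cluster points by a separate argument for each kind of constraint, using the limit of the $W_n$, and ends with Xu's lemma [15].

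Shorter routes to theorems of this kind are known. Maingé [9] avoided the comparison of consecutive steps by examining the indices at which the error increases. Aoyama and Kimura [1] reduced hybrid steepest descent methods to Halpern's iteration, and Aoyama and Kohsaka [4] proved a viscosity theorem for sequences of quasinonexpansive mappings.

The closest and most direct argument that we know is due to Sulaver [12, Theorem 4.3], for a related algorithm with $W$-mappings. It already avoids Suzuki's lemma and the limit of the $W_n$, and it allows arbitrary weights in $(0,1)$. It estimates a weighted sum of residuals, bounds the iterates, and then treats two cases. One case is settled by the argument of Xu's lemma and the other by Maingé's argument.

In this paper we replace the boundedness step and the two cases by a single assertion. There is $\kappa>0$ such that, for every $\varepsilon>0$,

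$$\|x_{n+1}-x^*\|^2\le\max\{\varepsilon,\ (1-\kappa\alpha_n)\|x_n-x^*\|^2\}\quad\text{for all large }n. \tag{1.5}$$

Convergence follows by iterating (1.5). The idea of looking only at unfavourable indices is Maingé's, and a threshold argument also appears in [5, Lemma 3.1]. Our contribution is to call an index unfavourable when (1.5) fails. At such an index, one inequality places $x_{n+1}$ in a fixed ball, separates it from the solution set by a fixed hyperplane, and shows that $W_ny_n$ is hardly closer to $x^*$ than $x_n$ is. A two-line lemma, applied in the same way to every constraint, then leads to a contradiction without any weighted residual estimate.

**Remark 1.1.** Theorem 3.1 below is [14, Theorem 3.1], with the following corrections and conventions.

(1) The first line of (1.3) is printed in [14] with $\varphi(y_n)$. Step 5 of the proof there uses $\varphi(y)$, as we do.

(2) The printed bound $r<2\rho$ must read $r<2\eta$, where $\eta$ is the constant of $F$. The two letters are interchanged in Step 1 of [14]. Example 4.2 shows that the printed bound does not suffice.

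(3) The printed bound $\gamma\rho<(1+\nu)\mu$ must read $\gamma\rho<1+\nu\mu$, which is what Step 1 of [14] uses. If $\mu\le1$, the printed bound implies ours. If $\mu>1$, the conclusion can fail for every additional value of $\gamma$ that it admits (Example 4.1).

(4) The proof in [14] also uses that $\nu\ge0$, that $G$ is self-adjoint and that $0<\lambda_k\le b<1$. We need self-adjointness only for the minimization statement. We do not need the bound $b$, the coercivity condition (H5) of [14], or its assumption $0<\liminf\beta_n<\limsup\beta_n$.

## 2. Preliminaries

Besides Banach's contraction principle and the weak sequential compactness of closed balls, we use three textbook facts; see [6].

- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A point $p\in C$ equals $P_Cx$ exactly when $\langle x-p,z-p\rangle\le0$ for all $z\in C$.
- A lower semicontinuous convex function $H\to\mathbb R$ has a subgradient at every point.
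- If $M$ is maximal monotone and $s>0$, then $J_{M,s}$ is single-valued and defined on all of $H$ (Minty [10]). This fact is already needed to write down (1.3).

The bifunction $\Theta$ is subject to the following conditions:

- (H1) $\Theta(x,x)=0$ for all $x$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y$;
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous for each $y$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous for each $x$.

We call $S:H\to H$ *averaged with modulus $c>0$* if

$$\|Sx-Sy\|^2+c\|(x-Sx)-(y-Sy)\|^2\le\|x-y\|^2,\quad\forall x,y\in H. \tag{2.1}$$

Such a mapping is nonexpansive.

The four lemmas below are known, and we prove them to keep the paper self-contained. The first contains Browder's demiclosedness principle, and the second is the standard fact that forward–backward mappings are averaged; see [6]. The third follows an idea of Aoyama, Kimura and Takahashi [2]; see also [8]. The fourth is the composition argument for strongly nonexpansive mappings and sequences [7, 3].

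**Lemma 2.1.** *Let $T:H\to H$ be nonexpansive. Then $\operatorname{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.*

*Proof.* For each $y$, the function $\ell_y(x)=\|Ty-x\|^2-\|y-x\|^2$ is continuous and affine. We have $\operatorname{Fix}(T)=\bigcap_y\{\ell_y\le0\}$, where the inclusion $\supset$ follows by taking $y=x$. This proves the first claim. For the second, $\|Tz-x_n\|\le\|z-x_n\|+\|Tx_n-x_n\|$ and $\{x_n\}$ is bounded, so $\|Tz-z\|^2=\lim_n\ell_z(x_n)\le0$. $\square$

**Lemma 2.2.** *Let $M$ be maximal monotone, let $E:H\to H$ be $\theta$-inverse strongly monotone and let $0<s<2\theta$. Then $S=J_{M,s}(I-sE)$ is averaged with modulus $1-s/(2\theta)$, and $\operatorname{Fix}(S)=I(E,M)$. In particular, if $T$ is nonexpansive and $0<\lambda<1$, then $\lambda T+(1-\lambda)I$ is averaged with modulus $1-\lambda$.*

*Proof.* The equation $z=Sx$ means $x-z-sEx\in sMz$, which identifies the fixed points. Put $a=Sx-Sy$, $v=x-y-a$ and $b=Ex-Ey$. By monotonicity of $M$,

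$$\langle v,a\rangle\ge s\langle b,a\rangle=s\langle b,x-y\rangle-s\langle b,v\rangle\ge s\theta\|b\|^2-s\|b\|\|v\|\ge-\frac{s}{4\theta}\|v\|^2.$$

Inserting this in $\|x-y\|^2=\|a\|^2+2\langle v,a\rangle+\|v\|^2$ gives (2.1).

For the last claim, take $M=0$, $s=\lambda$ and $E=I-T$. Expanding $\|(x-y)-(Ex-Ey)\|^2\le\|x-y\|^2$ shows that $E$ is $\frac12$-inverse strongly monotone. $\square$

**Lemma 2.3.** *Let $\Theta$ satisfy (H1)–(H4), and let $\varphi:H\to\mathbb R$ be convex and lower semicontinuous. Put $\Psi(z,y)=\Theta(z,y)+\varphi(y)-\varphi(z)$. Then*

$$Mz=\{v\in H:\Psi(z,y)\ge\langle v,y-z\rangle,\ \forall y\in H\}$$

*defines a maximal monotone operator.*

*Proof.* The set $Mz$ is the subdifferential of $\Psi(z,\cdot)$ at $z$, so it is nonempty. If $v\in Mz$ and $v'\in Mz'$, then $\langle v-v',z'-z\rangle\le\Psi(z,z')+\Psi(z',z)\le0$. Thus $M$ is monotone.

Now suppose that $\langle v'-v,z'-z\rangle\ge0$ whenever $v'\in Mz'$. Given $y\in H$ and $0<t<1$, put $z_t=z+t(y-z)$ and choose $v_t\in Mz_t$. Then

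$$\Psi(z_t,y)\ge(1-t)\langle v_t,y-z\rangle\ge(1-t)\langle v,y-z\rangle.$$

Since $\Psi(\cdot,y)$ is upper semicontinuous, letting $t\to0$ gives $v\in Mz$. $\square$

**Lemma 2.4.** *Let $\{x_n\}$ be bounded. Let the $Q_n$ be nonexpansive, let the $S_n$ be averaged with a common modulus $c$, and suppose that $Q_np=S_np=p$ for all $n$. If $\|x_n-p\|-\|Q_nS_nx_n-p\|\to0$, then*

$$x_n-S_nx_n\to0\qquad\text{and}\qquad\|x_n-p\|-\|Q_nx_n-p\|\to0.$$

*Proof.* By (2.1),

$$c\|x_n-S_nx_n\|^2\le\|x_n-p\|^2-\|S_nx_n-p\|^2\le\|x_n-p\|^2-\|Q_nS_nx_n-p\|^2\to0.$$

The second limit follows from $\|Q_nx_n-Q_nS_nx_n\|\le\|x_n-S_nx_n\|$. $\square$

## 3. Main Results

**Theorem 3.1.** *Let $\Theta:H\times H\to\mathbb R$ satisfy (H1)–(H4), let $\varphi:H\to\mathbb R$ be convex and lower semicontinuous, and let $R:H\to2^H$ be maximal monotone. Let $A,B,F:H\to H$ be inverse strongly monotone with constants $\alpha,\beta,\eta$, respectively. Let $f:H\to H$ be a $\rho$-contraction and $G$ a strongly positive bounded linear operator with coefficient $\mu$. Define $W_n$ by (1.4) from nonexpansive mappings $T_k:H\to H$ and weights $\lambda_k\in(0,1)$. Suppose that*

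$$0<s_1<2\alpha,\quad 0<s_2<2\beta,\quad 0<r<2\eta,\quad \nu\ge0,\quad\gamma>0,\quad\gamma\rho<1+\nu\mu,$$

*and that*

$$\Omega:=\bigcap_{k\ge1}\operatorname{Fix}(T_k)\cap EP\cap I(A,R)\cap I(B,R)\ne\emptyset.$$

*Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy*

(C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C2) $\limsup_n\beta_n<1$.

*Then, for all $u,x_1\in H$, algorithm (1.3) defines a unique sequence $\{x_n\}$. This sequence converges strongly to the unique point $x^*\in\Omega$ with*

$$\langle u+\gamma f(x^*)-(I+\nu G)x^*,z-x^*\rangle\le0,\quad\forall z\in\Omega. \tag{3.1}$$

*If $G$ is self-adjoint and $h$ is a potential function for $\gamma f$, that is, $h'=\gamma f$, then $x^*$ is the unique solution of*

$$\min_{x\in\Omega}\ \frac\nu2\langle Gx,x\rangle+\frac12\|x-u\|^2-h(x). \tag{3.2}$$

*Proof.* Let $M$ be the operator of Lemma 2.3. By its definition, $EP=I(F,M)$, and the first line of (1.3) says that $x_n-rFx_n-u_n\in rMu_n$. Put

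$$K_1=J_{M,r}(I-rF),\qquad K_2=J_{R,s_2}(I-s_2B),\qquad K_3=J_{R,s_1}(I-s_1A).$$

The first three lines of (1.3) now read $u_n=K_1x_n$, $z_n=K_2u_n$ and $y_n=K_3z_n$. Hence the sequence is well defined, and

$$w_n:=W_ny_n=W_nK_3K_2K_1x_n.$$

By Lemma 2.2, the $K_i$ are averaged, and $\Omega$ is the set of common fixed points of the $K_i$ and the $T_k$. It is closed and convex by Lemma 2.1. By Lemma 2.2 and downward induction on $k$, each $U_{n,k}$ with $k\le n$ is averaged with modulus $1-\lambda_k$ and fixes every point of $\Omega$.

**Step 1.** *We construct $x^*$ and estimate one step of the algorithm.*

Put $L=I+\nu G$. Choose $m$ with $\gamma\rho<m<1+\nu\mu$, and set $\kappa=m-\gamma\rho$. For $t\ge0$ we have

$$\|x-tLx\|^2\le\big(1-2(1+\nu\mu)t+t^2\|L\|^2\big)\|x\|^2,$$

so there is $\tau\in(0,1/m)$ such that

$$\|I-tL\|\le1-mt,\quad 0\le t\le\tau. \tag{3.3}$$

Therefore $x\mapsto P_\Omega\big((I-\tau L)x+\tau(u+\gamma f(x))\big)$ is a $(1-\kappa\tau)$-contraction. Its fixed points are exactly the solutions of (3.1), so $x^*$ exists and is unique. Write

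$$d=u+\gamma f(x^*)-Lx^*,\qquad e_n=\|x_n-x^*\|,\qquad\delta_n=e_n-\|w_n-x^*\|\ge0.$$

From now on, $n$ is so large that $\beta_n<1$ and $t_n:=\alpha_n/(1-\beta_n)\le\tau$. In particular, $1-\kappa\alpha_n\ge1-m\tau>0$ and $1-\beta_n-m\alpha_n>0$. The last line of (1.3) gives

$$x_{n+1}-x^*-\alpha_nd=\alpha_n\gamma\big(f(x_n)-f(x^*)\big)+\beta_n(x_n-x^*)+(1-\beta_n)(I-t_nL)(w_n-x^*).$$

Taking norms and using (3.3), we obtain

$$\|x_{n+1}-x^*-\alpha_nd\|\le(1-\kappa\alpha_n)e_n-(1-\beta_n-m\alpha_n)\delta_n. \tag{3.4}$$

**Step 2.** *We prove (1.5).*

Suppose that, for some $\varepsilon>0$, there is an infinite set $N$ of indices with

$$e_{n+1}^2>\max\{\varepsilon,(1-\kappa\alpha_n)e_n^2\}.$$

In this step, $n$ belongs to $N$ and all limits are taken along $N$. Dropping the last term of (3.4) and squaring gives

$$e_{n+1}^2-2\alpha_n\langle d,x_{n+1}-x^*\rangle\le(1-\kappa\alpha_n)^2e_n^2<(1-\kappa\alpha_n)e_{n+1}^2. \tag{3.5}$$

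The strict inequality forces $\alpha_n>0$, and so

$$\kappa\varepsilon<\kappa e_{n+1}^2<2\langle d,x_{n+1}-x^*\rangle. \tag{3.6}$$

By (3.5) and (3.6), $(1-\kappa\alpha_n)e_n<e_{n+1}<2\|d\|/\kappa$. Thus $x_n$, and with it $w_n$, is bounded along $N$. Moreover, (3.4) yields

$$(1-\beta_n-m\alpha_n)\delta_n\le e_{n+1}-\|x_{n+1}-x^*-\alpha_nd\|\le\alpha_n\|d\|.$$

By (C1) and (C2), it follows that

$$\delta_n=\|x_n-x^*\|-\|W_nK_3K_2K_1x_n-x^*\|\to0.$$

Apply Lemma 2.4 with $p=x^*$ to remove the factors $K_1,K_2,K_3,W_n$ in turn. This gives

$$x_n-K_ix_n\to0\quad(i=1,2,3),\qquad x_n-W_nx_n\to0. \tag{3.7}$$

The same lemma handles the layers of $W_n$. Suppose that $x_n-U_{n,k}x_n\to0$, as is the case for $k=1$. Dividing by $\lambda_k$ gives $x_n-T_kU_{n,k+1}x_n\to0$. Lemma 2.4, with $Q_n=T_k$ and $S_n=U_{n,k+1}$ for $n>k$, then gives $x_n-U_{n,k+1}x_n\to0$. Since $T_k$ is nonexpansive, the last two limits imply

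$$x_n-T_kx_n\to0. \tag{3.8}$$

By induction, (3.8) holds for every $k$.

Pass to an infinite subset of $N$ along which $x_n\rightharpoonup z$. By (3.7), (3.8) and Lemma 2.1, $z\in\Omega$. By nonexpansiveness, $\|x_n-w_n\|$ is at most the sum of the norms of the four residuals in (3.7). Hence

$$x_{n+1}-x_n=\alpha_n(u+\gamma f(x_n)-Lw_n)+(1-\beta_n)(w_n-x_n)\to0.$$

So $x_{n+1}\rightharpoonup z$, and (3.6) gives $2\langle d,z-x^*\rangle\ge\kappa\varepsilon>0$. This contradicts (3.1).

**Step 3.** *We deduce the two conclusions.*

Fix $\varepsilon>0$. Iterating (1.5) from a sufficiently large index $n_0$ gives

$$e_{n+1}^2\le\max\Big\{\varepsilon,\ e_{n_0}^2\prod_{j=n_0}^n(1-\kappa\alpha_j)\Big\},\quad n\ge n_0.$$

The product tends to $0$ by (C1). As $\varepsilon$ is arbitrary, $x_n\to x^*$.

Finally, let $G$ be self-adjoint and $h'=\gamma f$. The objective $\Phi$ of (3.2) has gradient $Lx-u-\gamma f(x)$, which is $\kappa$-strongly monotone and equals $-d$ at $x^*$. For $z\in\Omega\setminus\{x^*\}$ and $0<t\le1$, (3.1) gives

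$$\frac{\mathrm d}{\mathrm dt}\Phi\big(x^*+t(z-x^*)\big)\ge-\langle d,z-x^*\rangle+\kappa t\|z-x^*\|^2>0.$$

Hence $\Phi(z)>\Phi(x^*)$. $\square$

Several corollaries in [14] have $G$ in place of $I+\nu G$. The same proof covers that form of the algorithm.

**Corollary 3.2.** *Keep the assumptions of Theorem 3.1, with $\gamma\rho<\mu$ in place of $\gamma\rho<1+\nu\mu$, and replace $I+\nu G$ by $G$ in (1.3). Then $\{x_n\}$ converges strongly to the unique point $x^*\in\Omega$ with*

$$\langle u+\gamma f(x^*)-Gx^*,z-x^*\rangle\le0,\quad\forall z\in\Omega.$$

*Proof.* Take $L=G$ and $\gamma\rho<m<\mu$ in Step 1. Then (3.3) holds for some $\tau\in(0,1/m)$, and the rest of the convergence proof is unchanged. $\square$

## 4. Numerical Examples

The following examples justify the corrections in Remark 1.1(2) and (3). In both, take

$$H=\mathbb R,\quad\Theta=0,\quad\varphi=0,\quad A=B=R=0,\quad T_k=I,\quad\lambda_k=\tfrac12,\quad\alpha=\beta=s_1=s_2=1,$$

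and let $\beta_n$ alternate between $\frac13$ and $\frac12$. These data satisfy the corresponding assumptions of [14], including its condition (H5), with $D_x=\{x\}$ and $y_x=x$. They give $W_ny_n=x_n-rFx_n$.

**Example 4.1.** Let $F=0$, $\eta=1$, $Gx=\mu x$, $f(x)=\rho x$ with $0<\rho<1$, $r=\rho$, $u=1$, $x_1=0$ and $\alpha_n=1/(n+1)$. Then $\Omega=\mathbb R$, and (1.3) becomes

$$x_{n+1}=x_n+\frac{1-(1+\nu\mu-\gamma\rho)x_n}{n+1}.$$

Whenever $\gamma\rho\ge1+\nu\mu$, induction gives $x_n\ge0$ and $x_{n+1}\ge x_n+1/(n+1)$, so $x_n\to\infty$.

For instance, take $\mu=3$, $\nu=1$ and $\rho=\frac12$. The printed bound is $\gamma<12$, and ours is $\gamma<8$. For $\gamma=8$ the sequence diverges. For $\gamma=6$ we get $x_n=1-1/n\to1$, and $1$ minimizes the objective of (3.2), which is $\frac12(x-1)^2$ up to a constant.

**Example 4.2.** Let $Fx=20x$, $\eta=\frac1{20}$, $f(x)=x/2$, $\rho=r=\frac12$, $G=I$, $\mu=\nu=\gamma=1$, $u=0$, $x_1=1$ and $\alpha_n=1/(10n)$. Then $\Omega=\{0\}$. The printed condition $r<2\rho$ holds, as do both versions of the bound on $\gamma$. However, $W_ny_n=-9x_n$, and

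$$x_{n+1}=\Big(10\beta_n-9+\frac{37}{2}\alpha_n\Big)x_n.$$

The factor is less than $-2$ for every $n$, so $|x_n|\ge2^{n-1}$.
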